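# The Price of Free Riding Is One Pull per Extra Arm

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $n$ selfish players who face the same $k$-armed Bayesian bandit and see one another's pulls. Any player may stop publishing her data while continuing to read everyone else's. We determine how much this temptation must cost.

Suppose that rewards lie in $[0,1]$, the arms have independent priors, players arrive in random order, and the horizon is geometric. Then an explicit index policy is the outcome of an exact perfect Bayesian equilibrium, and each player's regret exceeds the cooperative optimum by at most $k-1$. This holds for all priors, horizons, and numbers of players. It needs no gap between the arms, no payments, and no mediator.

The constant $k-1$ is the best possible. For correlated arms, no bound in terms of $k$ exists. For a fixed horizon of $T\ge k$ expected pulls per player, the best equilibrium has worst-case regret $\Theta(\sqrt{kT/n}+k)$. If publication is compulsory, that game can instead have a unique subgame-perfect equilibrium with regret $\Omega(\sqrt T)$, for every $n$.

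## 1 Introduction

Jung, Kannan, and Lutz [10] showed that an agent who watches a self-reliant bandit learner can achieve constant regret, leaving the learner to pay for exploration. Their agents have assigned roles. They closed by asking which equilibria arise when roles are more flexible, and whether free riding can be deterred. We address both questions by finding the exact worst-case loss of the best equilibrium.

Take their example of a restaurant review site. A diner who tries an unpromising restaurant pays the whole cost of the experiment, and all $n$ users receive the result. The other users can threaten to stop reviewing if she shirks. But this threat weakens as the community learns, because future reviews lose their value. If nothing can reward the last experiment, then it will be skipped, and so perhaps will the one before it. In some models this unraveling destroys all cooperative exploration [8].

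We show that unraveling can always be stopped at a cost of one unit of reward per extra arm. The proof has two steps. First, whenever an arm is worth at least one unit to each player, a good reward raises its value enough to repay the diner who tries it. Second, Whittle's formula for the value of a bandit lets us average this one-armed incentive constraint into a constraint for $k$ arms.

**Our results:**

- With independent arms and a geometric horizon, an index policy is an equilibrium outcome with regret at most $k-1$ above the cooperative optimum (Theorem 4).
- No smaller constant is possible, even for Nash equilibria (Theorem 6).
- With three correlated arms, every Nash equilibrium can lose $\Omega(T^{1/5})$ relative to the optimum (Theorem 7).
- With a fixed horizon, selfish players can still attain regret $O(\sqrt{kT/n}+k)$, and this is tight for $k\le T$ (Theorem 9 and Corollary 10).
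- The fixed-horizon bound fails if players cannot keep their data private, although our equilibria never use that option on the path of play (Theorem 11).

**Related work:** Bolton and Harris [4] and Keller, Rady, and Cripps [11] showed that free riding makes Markov equilibria of experimentation games inefficient. Heidhues, Rady, and Strack [8] proved that when good news is public and conclusive, every equilibrium stops essentially where a lone player would. Our lower bounds in Section 5 adapt their unraveling idea.

The closest positive result is due to Hörner, Klein, and Rady [9]. They consider one safe arm and one risky arm with two possible types. As the time between moves vanishes, they obtain efficiency when payoffs have a diffusion component or sufficiently uninformative jumps. The idea that upward movements of beliefs sustain cooperation is theirs. Our bound is nonasymptotic and covers any number of arms with arbitrary priors. Their players move simultaneously and always publish, so neither theorem contains the other.

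Barnea, Schlisselberg, and Mansour [3] sustain cooperative bandit algorithms in equilibrium for general priors. Their players move simultaneously and release each round's rewards only to those whose actions have been verified. Like them, we compare continued cooperation with solitary play. In our game, however, a published reward reaches everyone at once. Other work obtains exploration through a mediator [13] or through hidden payoffs [14].

Our main tool is Whittle's formula [16], which we read as the expected maximum of independent capped values, as in [12]. Scully and Doval [15] use such representations to combine single-item approximation guarantees. We also use them to combine incentive constraints. Indices with a switching fee appear in [1], where the fee is a real cost. Ours is never paid.

## 2 Preliminaries

### The Sharing Game

There are $k\ge2$ arms and $n\ge2$ players. Arm $i$ has a reward distribution $D_i$ on $[0,1]$ with mean $\mu_i$, and $\mu^*=\max_i\mu_i$. The $D_i$ are drawn independently from commonly known priors, which are otherwise arbitrary.

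At each step, a uniformly random player is publicly chosen to move. She pulls an arm and collects its reward. The game then continues with probability
$$\beta=1-\frac1{nT},$$
so each player expects $T\ge1$ pulls. Equivalently, the players have independent Poisson clocks of equal rate and discount at a common rate.

Every player starts as a *contributor*, whose arms and rewards are immediately seen by all. Before any of her pulls she may permanently *withdraw*. She is then a *free rider*: her pulls are hidden, but she still sees those of the contributors. There are no other messages.

A player's *payoff* is her expected total reward, and her *regret* is $T\,\mathbb E[\mu^*]$ minus her payoff. Let $\mathrm{OPT}$ be the smallest average regret attainable by a planner who controls all pulls.

Contributors have no private information about the arms, and free riders cannot signal. Hence, after any history, a player's belief about the arms is the posterior given the pulls she has seen. An *equilibrium* is a perfect Bayesian equilibrium with these beliefs. Nash equilibria may use mixed strategies.

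The *state* of arm $i$ is its posterior $s_i$, with posterior mean $m_i$, and $\mathbf s=(s_1,\dots,s_k)$. For a function $F$ of the state, $P_iF(\mathbf s)$ is the expected value of $F$ after one more pull of arm $i$. We drop the subscript when discussing a single arm.

### Retirement Curves

For a single arm in state $s$, a discount factor $\delta\in(0,1)$, and a real number $x$, define
$$f^\delta(s,x)=\sup_\sigma\ \mathbb E_s\big[(1-\delta^\sigma)\mu+\delta^\sigma x\big].$$
Here $\sigma\in\{0,1,\dots,\infty\}$ ranges over stopping times for the arm's rewards. This is the discounted average reward of a player who may retire to a known reward $x$. It is convex, nondecreasing, and $1$-Lipschitz in $x$, and it satisfies
$$f^\delta(s,x)=\max\{x,\ (1-\delta)m+\delta Pf^\delta(s,x)\}.\tag{1}$$

A *curve* is a convex nondecreasing function $f:[0,1]\to[0,1]$ with $f(x)\ge x$. Its right derivative is the distribution function of a random variable $X\in[0,1]$, and $f(x)=\mathbb E\max\{x,X\}$. We say that $X$ *represents* $f$. If $f(x)=x$, then $X\le x$ almost surely.

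For curves $f_1,\dots,f_k$ represented by independent variables $X_1,\dots,X_k$, let $\Psi(f_1,\dots,f_k)=\mathbb E\max_iX_i$. For each $i$,
$$\Psi(f_1,\dots,f_k)=\mathbb E\,f_i\big(\max_{j\ne i}X_j\big).\tag{2}$$
In particular, $\Psi$ is nondecreasing in each of its arguments.

### Lemmas from Earlier Work

Let $v^\delta(\mathbf s)$ be the largest value of $\mathbb E\sum_{t\ge0}(1-\delta)\delta^tr_t$ attainable by a single decision maker who faces all $k$ arms and receives rewards $r_0,r_1,\dots$.

**Lemma 1** (Whittle [16]). *For independent arms,*
$$v^\delta(\mathbf s)=1-\int_0^1\prod_{i=1}^k\partial_xf^\delta(s_i,x)\,dx=\Psi\big(f^\delta(s_1,\cdot),\dots,f^\delta(s_k,\cdot)\big).$$

**Lemma 2** ([5] and [2, proof of Theorem 5.1]). *For every prior and every $N$, Thompson sampling has expected regret at most $14\sqrt{kN}$ after $N$ pulls. Conversely, for $N\ge k$ there is an $\epsilon>0$ with the following property. If a uniformly random arm is Bernoulli$(1/2+\epsilon)$ and the others are Bernoulli$(1/2)$, then every policy has expected regret $\Omega(\sqrt{kN})$ after $N$ pulls.*

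## 3 Incentives with a Single Arm

Two discount factors govern the game. The planner discounts successive pulls by $\beta$, so the optimal payoff per player is $Tv^\beta$. A player who has just moved expects $\beta T$ further moves. The probability that she moves again is
$$\gamma=\frac{\beta T}{1+\beta T}=\frac{\beta}{n-(n-1)\beta}\le\beta.$$
Thus a mover who will receive no more data from others can obtain exactly $(1+\beta T)v^\gamma$.

We compare this lone player with a planner who pays a fictitious fee of one unit per player for abandoning the arm. In units of average reward the fee is $1/T$. Define the curve
$$f(s,x)=\max\big\{f^\gamma(s,x),\ f^\beta(s,x-1/T)\big\}$$
and the *index* $g(s)=\min\{x\in[0,1]:f(s,x)=x\}$. Explicitly,
$$g(s)=\max\left\{\sup_{\sigma\ge1}\frac{\mathbb E[(1-\gamma^\sigma)\mu]}{\mathbb E[1-\gamma^\sigma]},\ \ \sup_{\sigma\ge1}\frac{\mathbb E[(1-\beta^\sigma)\mu]-\mathbb E[\beta^\sigma]/T}{\mathbb E[1-\beta^\sigma]}\right\}.$$
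The first term is the lone player's Gittins index.

The next lemma says that, below the index, the group can deliver the value $f$ by pulling the arm, and that the promise of $f$ makes the mover willing to pull it.

**Lemma 3.** *For every state $s$ and every $x\in[0,g(s)]$,*
$$(1-\beta)m+\beta Pf(s,x)\ge f(s,x),\tag{3}$$
$$(1-\gamma)m+\gamma Pf(s,x)\ge f^\gamma(s,x).\tag{4}$$

*Proof.* If $g(s)=0$, both right sides vanish. Otherwise, by continuity, we may assume $x<g(s)$, so that $f(s,x)>x$.

We first prove (3). If $f(s,x)=f^\beta(s,x-1/T)$, then the maximum in (1) for this function is attained by its second term, and (3) follows. Otherwise,
$$f(s,x)=f^\gamma(s,x)=(1-\gamma)m+\gamma Pf^\gamma(s,x).$$
Never retiring is always allowed, so $Pf^\gamma(s,x)\ge m$. Replacing the weight $\gamma$ by $\beta$, and then $Pf^\gamma$ by $Pf$, can only increase the right side.

If $f^\gamma(s,x)>x$, then (4) follows from (1) as well. The remaining case is the one in which the group wants to explore and the lone player does not:
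$$f^\gamma(s,x)=x<f^\beta(s,x-1/T).$$
Let $c=x-m\ge0$ be the cost of the pull. Since $\gamma/(1-\gamma)=\beta T$, we must show that
$$\beta T\,\big(Pf(s,x)-x\big)\ge c.\tag{5}$$

Choose a stopping rule $\sigma$ witnessing $f^\beta(s,x-1/T)>x$. Define two functions of the unknown distribution $D$:
$$q=\mathbb E[\beta^\sigma\mid D],\qquad Y=T(1-q)(\mu-x)-q.$$
The choice of $\sigma$ says that $\mathbb E_sY>0$.

Let $r$ be the next reward and $s'$ the resulting state. The same rule $\sigma$ can be applied to fresh rewards from state $s'$, so $T(f(s',x)-x)\ge\mathbb E_{s'}Y$. The left side is also nonnegative, and $r\in[0,1]$. Therefore
$$T\big(f(s',x)-x\big)\ge r\,\mathbb E_{s'}Y.$$
Take expectations, using $\mathbb E[r\mid D]=\mu$, and write $u=\mathbb E_s[q(x-\mu)]$:
$$T\big(Pf(s,x)-x\big)\ \ge\ \mathbb E_s[\mu Y]\ =\ x\,\mathbb E_sY+T\,\mathbb E_s[(1-q)(\mu-x)^2]+u\ \ge\ u.$$
Using $\mathbb E_sY>0$ once more,
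$$u=c+\mathbb E_s[(1-q)(\mu-x)]\ge c+\frac{\mathbb E_sq}{T}.$$
Thus $u\ge0$. Also $\mathbb E_sq\ge u$, because $x-\mu\le1$. Hence $c\le(1-1/T)u\le\beta u$, which proves (5). ∎

## 4 An Index Equilibrium

Consider the following strategy, which we call **ExitFeeIndex**.

1. If every move so far has been public and has followed this rule, publicly pull an arm maximizing $g(s_i)$, breaking ties by arm number.
2. Otherwise, withdraw and follow an optimal policy for a lone player.

Each index depends only on its own arm and is computed from single-arm stopping problems.

**Theorem 4.** *For all independent priors and all $n$ and $T$, it is an equilibrium for every player to use ExitFeeIndex. Each player's regret in this equilibrium is at most $\mathrm{OPT}+k-1$.*

*Proof.* Let $w(\mathbf s)$ be the $\beta$-discounted average reward of the rule in step 1. Each player's payoff is $Tw$. We compare $w$ with
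$$W(\mathbf s)=\Psi\big(f(s_1,\cdot),\dots,f(s_k,\cdot)\big).$$
Fix a state $\mathbf s$, and let $i$ be the prescribed arm. Let $X_j$, $X_j^\gamma$, and $X_j^\beta$ be independent variables representing $f(s_j,\cdot)$, $f^\gamma(s_j,\cdot)$, and $f^\beta(s_j,\cdot)$. Put
$$M=\max_{j\ne i}X_j,\qquad M^\gamma=\max_{j\ne i}X^\gamma_j.$$
Since $x\le f^\gamma(s_j,x)\le f(s_j,x)$, both $X_j$ and $X_j^\gamma$ are at most $g(s_j)\le g(s_i)$. Lemma 3 therefore applies to arm $i$ at both $x=M$ and $x=M^\gamma$. By independence, pulling arm $i$ leaves the other curves unchanged.

*The policy delivers $W$.* Average (3) over $x=M$ and use (2):
$$W(\mathbf s)\le(1-\beta)m_i+\beta P_iW(\mathbf s).$$
This holds at every state and $W$ is bounded, so iteration gives $w\ge W$.

*No player gains by deviating.* After a deviation, the others never publish again, so step 2 is a best response. Before any deviation, a mover who complies obtains
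$$m_i+\beta T\,P_iw(\mathbf s)=(1+\beta T)\big[(1-\gamma)m_i+\gamma P_iw(\mathbf s)\big].$$
If she withdraws or pulls another arm, everyone notices, and she obtains at most $(1+\beta T)v^\gamma(\mathbf s)$.

To compare these quantities, replace the curve $f(s_j,\cdot)$ by the smaller curve $f^\gamma(s_j,\cdot)$ for each $j\ne i$. By monotonicity of $\Psi$ and (2),
$$P_iw(\mathbf s)\ge P_iW(\mathbf s)\ge\mathbb E\,Pf(s_i,M^\gamma).$$
Averaging (4) over $x=M^\gamma$ and applying Lemma 1 now gives
$$(1-\gamma)m_i+\gamma P_iw(\mathbf s)\ge\mathbb E f^\gamma(s_i,M^\gamma)=v^\gamma(\mathbf s).$$
So a first deviation is never profitable, and the profile is an equilibrium.

*The loss is at most $k-1$.* For every arm $j$ and every $x\ge0$,
$$\mathbb E\max\{x,X_j\}\ \ge\ \mathbb E\max\{x-1/T,\,X_j^\beta\}\ =\ \mathbb E\max\{x,\,X_j^\beta+1/T\}-1/T.$$
For $x\le1$, the inequality is $f(s_j,x)\ge f^\beta(s_j,x-1/T)$. The representation of $f^\beta$ remains valid at negative arguments, where both of its sides equal $m_j$. For $x>1$, the inequality is immediate.

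Use this to replace $X_j$ by $X^\beta_j+1/T$, one arm at a time, conditioning on the other variables. We obtain
$$W(\mathbf s)\ge\mathbb E\max_j\big(X_j^\beta+1/T\big)-\frac kT=v^\beta(\mathbf s)-\frac{k-1}T.$$
Hence $Tw\ge Tv^\beta-(k-1)$. ∎

Withdrawal is used only to make the punishment credible. Suppose that all pulls must be public and that some arm has a known distribution, as in classical strategic experimentation. Then the same play is a Nash equilibrium outcome, enforced by the threat of pulling the known arm forever.

## 5 Lower Bounds on the Price of Free Riding

The results of this section hold for every Nash equilibrium, whether or not withdrawal is allowed.

### Independent Arms

In the *gold instance*, arm 1 always pays $v$. Each other arm independently is *gold* with probability $p$, in which case it always pays $1$. Otherwise it always pays $0$.

**Lemma 5.** *If $v-p>pT(1-v)$, then in every Nash equilibrium of the gold instance each player's payoff is at most $Tv$.*

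*Proof.* A player who will learn nothing more from others can do no better than to keep pulling the best arm she knows. This is clear if she knows a gold arm. If she does not, then each test of a new arm loses $v-p$ at once and gains at most $pT(1-v)$ later.

Suppose that an untested arm is pulled publicly with positive probability. Among such pulls, choose one preceded by as many publicly tested arms as possible. Almost surely no new arm is tested publicly afterward. Compared with pulling the best known arm forever, the mover loses at least $v-p$ now and gains at most $pT(1-v)$ later. This contradicts equilibrium. So no arm is ever tested publicly, and the first paragraph applies from the start. ∎

**Theorem 6.** *For all $k$ and $n$, all $\eta\in(0,1)$, and all sufficiently large $T$, there are independent priors under which every player in every Nash equilibrium has regret at least*
$$\mathrm{OPT}+(k-1)(1-1/n-\eta).$$

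*Proof.* Take $v=1-T^{-1/2}$ and $p=(1-\eta/2)T^{-1/2}$. Then $pT(1-v)=1-\eta/2$, so Lemma 5 applies for large $T$. The planner can test each uncertain arm once and then pull the best arm. This gives each player at least
$$Tv-\frac{k-1}n+\beta^{k-1}T(1-v)\big(1-(1-p)^{k-1}\big).$$
The last term tends to $(k-1)(1-\eta/2)$ as $T\to\infty$. ∎

Together, Theorems 4 and 6 show that the worst-case excess regret of the best equilibrium, over all independent priors, $n$, and $T$, is exactly $k-1$.

### Correlated Arms

Lemma 3 relies on an arm's own reward being evidence of its value in proportion to the cost of pulling it. This can fail when a very costly arm carries information about another arm.

**Theorem 7.** *Fix $n\ge100$. For all sufficiently large $T$, there is a correlated prior on three arms under which every player in every Nash equilibrium has regret at least $\mathrm{OPT}+T^{1/5}/5$.*

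*Proof.* Let $\Delta=T^{-4/5}$, $J=\Delta T=T^{1/5}$, and $\epsilon=1/(20J)$. Note that $J\Delta\sqrt T\to0$. The world is good or bad with equal probability, and the arms are as follows.

- Arm 1 always pays $1/2$.
- Arm 2 is Bernoulli$(1/2+\Delta)$ in the good world and Bernoulli$(1/2-\Delta)$ in the bad world.
- Arm 3 is Bernoulli$(\epsilon)$ in the good world and pays $0$ in the bad world.

Call a reward of $1$ from arm 3 a *signal*.

Fix a Nash equilibrium. Consider a contributor either at the start of the game, or as she publicly pulls arm 3 before any public signal, and condition on this event. Let $p$ be the current probability of the good world. Her *gain* is her payoff from now on, minus the payoff from always pulling whichever of arms 1 and 2 currently looks better. Counting from now, let $A$ be the number of public pulls of arm 3 up to and including the first public signal, and let $A'$ be the number of her own pulls of arm 3. We claim that
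$$\text{gain}\le\frac p{20}\,\mathbb E[A\mid\text{good}]-\frac14\,\mathbb E[A']+o(1).\tag{6}$$

Suppose she moves $t$ steps from now, and let $a_t$ and $b_t$ be her probabilities of pulling arm 2 in the good and bad worlds. Her gain from that move is at most
$$\Delta p(a_t-b_t)-\tfrac13\Pr(\text{she pulls arm 3}).$$
By Pinsker's inequality, the rewards that arm 2 would pay in the intervening steps can be coupled across the two worlds with failure probability $O(\Delta\sqrt t)$. When the coupling succeeds, her observations agree until she sees a signal. Thus
$$a_t-b_t\le O(\Delta\sqrt t)+\Pr(\text{she has seen a signal}\mid\text{good}).$$
Summed over her moves, the first term contributes $O(J\Delta\sqrt T)=o(1)$ to the gain. The second contributes at most $Jp\,\epsilon\,\mathbb E[A+A'\mid\text{good}]$. Since $J\epsilon=1/20$ and $1/3-1/20>1/4$, this proves (6).

Now suppose that arm 3 is pulled publicly with positive probability. Let $\ell$ be the infimum of the public log-odds of the good world over all positive-probability histories at which such a pull occurs before a public signal.

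If $\ell=-\infty$, choose such a pull with $pJ\le1/10$. Since $\mathbb E[A\mid\text{good}]\le1/\epsilon$, the first term of (6) is at most $1/10$.

If $\ell$ is finite, choose such a pull with log-odds below $\ell+\epsilon$. Let $\Lambda\ge0$ be the largest value reached by the log-likelihood ratio of the subsequent public pulls of arm 2. Each failure of arm 3 lowers the log-odds by at least $\epsilon$, and arm 3 is never pulled publicly below $\ell$. So $A\le2+\Lambda/\epsilon$. The log-likelihood ratio has increments $O(\Delta)$ and drift $O(\Delta^2)$, so Doob's inequality gives $\mathbb E[\Lambda\mid\text{good}]=O(\Delta\sqrt T)$. The first term of (6) is therefore at most $1/10+o(1)$.

In both cases $A'\ge1$, so the mover's gain is negative, which contradicts equilibrium. Hence $A=0$, and (6) bounds every payoff by $T/2+o(1)$.

The planner can pull arm 3 exactly $\lceil1/\epsilon\rceil$ times, and then use arm 2 after a signal and arm 1 otherwise. The resulting payoff exceeds $T/2$ by at least
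$$\Big(\frac{1-1/e}2-\frac{10}n-o(1)\Big)J\ge0.21J.\qquad∎$$

## 6 Fixed Horizons

We return to independent arms, and now let the game last exactly $nT$ steps. Lemma 1 no longer applies, and the last step is common knowledge. A different argument still gives the optimal worst-case rate.

### Voluntary Publication

With $t$ steps left, write $\tau=t/n$, and let $S_t(\mathbf s)$ be the optimal payoff of a player who receives no more data from others. Put
$$m=\max_am_a,\qquad h_a=P_aS_{t-1}-S_{t-1},\qquad y=\max_a(m_a+h_a).$$
Then $S_t=S_{t-1}+y/n$. We call an arm $b$ attaining $y$ a *solo arm*. We have
$$h_a\ge0,\qquad S_t\ge\tau m,\qquad m\le y\le1,\qquad S_{t-1}\le(\tau-1/n)\,y.\tag{7}$$
Indeed, a free sample can be ignored, a fixed arm can be pulled throughout, and one step earns at most $1/n$. For the last inequality, append a greedy step to the optimal $(t-1)$-step policy. In expectation, that step earns at least as much as any earlier one.

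Set $V_0=0$. Call arm $a$ *enforceable* if $m_a+P_aV_{t-1}\ge y+S_{t-1}$, and let $V_t$ be the maximum of $m_a/n+P_aV_{t-1}$ over enforceable arms. Let $B_t=V_t-S_t$ be the *surplus*. By induction, every solo arm $b$ is enforceable and
$$B_t\ge(1-1/n)h_b+P_bB_{t-1}\ge0.\tag{8}$$
It is an equilibrium to pull publicly an arm attaining $V_t$, with all players withdrawing after any deviation. Each player's payoff is $V_{nT}$.

An arm maximizing $m_a+P_aV_{t-1}$ is always enforceable, and its mean is at most $m$. So for every arm $a$,
$$V_t\ge\frac mn-\kappa_a+P_aV_{t-1},\qquad
\kappa_a=\begin{cases}(m-m_a)/n&\text{if $a$ is enforceable,}\\ m-m_a&\text{otherwise.}\end{cases}\tag{9}$$

The next lemma says that an arm with a large upside must yield either a large solo gain or a large surplus.

**Lemma 8.** *Let $\lambda\in(0,1]$ and $\Phi=25+1536/(n\lambda)$. For all $t$, all states, and all $i\ne j$,*
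$$\tau\,\mathbb E(\mu_i-m_j-\lambda)_+\le8(S_t+2B_t-\tau m_j)+4\Phi.$$

*Proof.* Fix $i$, and define
$$v=\max_{j\ne i}m_j,\qquad Z=\mathbb E(\mu_i-v-\lambda)_+,\qquad x=\tau Z/2,\qquad\Gamma=128\Phi/n.$$
Let $\psi$ be the convex, $1$-Lipschitz function that vanishes on $[0,\Phi]$ and satisfies
$$\psi'(z)=\tfrac12\min\{1,(z-\Phi)/\Gamma\}+\tfrac12(1-\Phi/z)\qquad(z\ge\Phi).$$
We prove by induction on $t$ that
$$U_t:=S_t+2B_t\ \ge\ \phi_t:=\tau v+\psi(x).$$
Since $\psi(x)\ge(x-2\Phi)/4$, this gives the lemma when $m_j=v$. Lowering $m_j$ increases the right side of the lemma by more than the left.

Observe that $P_a\phi_t\ge\phi_t$ for every $a$. For $a=i$, this holds because $Z$ is a martingale. For $a\ne i$, it holds because $v$ is a submartingale and $\phi_t$ is convex and nondecreasing in $v$. Also, $\phi_t-\phi_{t-1}\le v/n+x/t$.

The case $t=0$ is trivial. If $\psi(x)\le\tau(m-v)$, then $U_t\ge\tau m\ge\phi_t$. We may therefore assume that $x>\Phi$ and $m-v<Z/2$. Let $d=v+\lambda+Z-m_i$. Then
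$$\lambda\le d\le1,\qquad m-m_i\le d,\qquad x/t\le d/n.$$
Let $x'$ be the value of $x$, with $t$ unchanged, after arm $i$ pays a reward $r$. Then $\mathbb Ex'=x$ and
$$\mathbb E(x'-x)_+\ge\mathbb E[r(x'-x)]=\frac\tau2\,\mathbb E\big[(\mu_i-m_i)(\mu_i-v-\lambda)_+\big]\ge xd.\tag{10}$$

Let $G=\mathbb E\psi(x')-\psi(x)$. To bound $G$ from below, subtract the tangent to $\psi$ at $x$, keep only the upward moves, and apply Jensen's inequality with (10). The second term of $\psi'$ gives
$$G\ge\tfrac\Phi2\big(d-\ln(1+d)\big)\ge\Phi d^2/8\ge192d/n.$$
If $x\le\Phi+\Gamma/2$, the first term gives
$$G\ge\tfrac{\Phi d}4\min\{\Phi d/\Gamma,\ 1/2\}\ge3d.$$

By (9), every arm $a$ satisfies
$$U_t\ge(2m-y)/n-2\kappa_a+h_a+P_aU_{t-1}.$$
If $y-m\ge2x/t$, take $a$ to be a solo arm. Since $h_a=y-m_a$, we get $U_t\ge m/n+(y-m)/2+\phi_{t-1}\ge\phi_t$.

So assume that $y-m<2x/t\le2d/n$, and take $a=i$. The inductive hypothesis gives
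$$P_iU_{t-1}\ge(\tau-1/n)v+\mathbb E\psi(x')-d/n,\tag{11}$$
and hence $U_t\ge\phi_t+G-2\kappa_i-2d/n$. This completes the step if $i$ is enforceable or $m_i=m$, since then $\kappa_i\le d/n$. It also completes the step if $n\le64$ or $x\le\Phi+\Gamma/2$, since then $G\ge3d$.

In the remaining case, $i$ is not enforceable, $m=v$, $n>64$, and $x>\Phi+\Gamma/2$. Non-enforceability gives $P_iU_{t-1}\le S_{t-1}+2(y-m_i)$. Combining this with (7) and (11),
$$\mathbb E\psi(x')\le2x/n+3d.$$
However, $\psi'(x)\ge1/4$, so (10) gives $\mathbb E\psi(x')\ge xd/4>6d$. Also $\psi(z)/z$ is nondecreasing, $\psi(\Phi+\Gamma/2)\ge\Gamma/16$, and $\Phi+\Gamma/2\le2\Phi$. So $\mathbb E\psi(x')\ge\psi(x)\ge4x/n$. Averaging these two lower bounds shows that this case cannot occur. ∎

**Theorem 9.** *For all independent priors, the fixed-horizon game has an equilibrium in which each player's regret is $O(\sqrt{kT/n}+k)$.*

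*Proof.* Let $\lambda=\min\{1,\sqrt{k/(nT)}\}$ and $L=4\lambda T+9k\Phi$, so that $L=O(\sqrt{kT/n}+k)$. We first show that for every $t\le nT$ and every state, with $B=B_t(\mathbf s)$,
$$\tau\,\mathbb E[\mu^*]-S_t\le L+49kB.\tag{12}$$

Starting from $\mathbf s$, pull a solo arm $b_u$ when $u$ steps remain, for $u=t,\dots,1$. Let $H=\mathbb E\sum_uh_{b_u}$ and $\rho_u=\mathbb E[\mu^*-\mu_{b_u}]$. By (8), we have $H/n\le(1-1/n)H\le B$, and $\mathbb EB_u\le B$ along this trajectory. The identity $S_u=m_{b_u}/n+P_{b_u}S_{u-1}-(1-1/n)h_{b_u}$ telescopes to give
$$\tau\,\mathbb E[\mu^*]-S_t\le B+\frac1n\sum_u\rho_u.$$
The largest posterior mean is a submartingale, and $m_{b_u}\ge m-h_{b_u}$. So $\rho_{u'}\le\rho_u+\mathbb Eh_{b_{u'}}$ whenever $u'\le u$. Pairing late steps with early ones yields
$$\tau\,\mathbb E[\mu^*]-S_t\le2B+\frac2n\sum_{u>t/2}\rho_u.\tag{13}$$

At each step, with $b=b_u$,
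$$\mu^*-\mu_b\le2\lambda+\sum_{i\ne b}(\mu_i-m_b-\lambda)_++(m_b-\mu_b-\lambda)_+.$$
By (7), $S_u-um_b/n\le uh_b/n$. Lemma 8 therefore bounds the conditional expectation of each term of the middle sum by $8h_b+(n/u)(16B_u+4\Phi)$. Since $\sum_{t/2<u\le t}1/u\le1$, the middle sum contributes at most $2k(24B+4\Phi)$ to (13).

For the last term, draw each arm's future rewards in advance. Let $\xi$ be the empirical mean of the first $\ell\ge1$ of these rewards, minus the true mean. The posterior mean after these rewards, minus the true mean, is $\xi-\mathbb E[\xi\mid\text{rewards}]$. By the inequalities of Jensen and Hoeffding, its expected excess over $\lambda$ is at most $2\int_{\lambda/2}^\infty e^{-2\ell z^2}dz$. These bounds sum to at most $2/\lambda$, and the term $\ell=0$ is at most $1$. So the last term contributes at most $6k/(n\lambda)\le k\Phi$ to (13). This proves (12).

Now let $O_t$ be the planner's optimal payoff per player. We claim that $O_t-V_t\le L+49k$. If the planner's arm $a$ is enforceable, the claim follows by induction. If not, then $P_aB_{t-1}<y-m_a-h_a\le1$, and (9) and (12) give
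$$O_t-V_t\le1+P_a(O_{t-1}-S_{t-1}-B_{t-1})\le1+L+(49k-1).$$
Finally, $\mathrm{OPT}\le14\sqrt{kT/n}$ by Lemma 2. ∎

**Corollary 10.** *For $k\le T$ and either kind of horizon, the average regret of the best equilibrium is $\Theta(\sqrt{kT/n}+k)$ in the worst case over independent priors.*

*Proof.* The upper bounds follow from Theorem 9, and from Theorem 4 with Lemma 2 and Jensen's inequality.

The proof of Lemma 5 applies unchanged to a fixed horizon. With $v=1/2$ and $p=1/(4T)$, it gives regret at least $\frac T2(1-(1-p)^{k-1})\ge(k-1)/16$.

For the other term, take $N=\lceil nT\rceil$ in Lemma 2, and give each arm the higher mean independently with probability $1/k$. Exactly one arm has the higher mean with probability at least $1/e$, and the game lasts at least $N$ steps with probability at least $1/4$. Thus $\mathrm{OPT}=\Omega(\sqrt{kT/n})$. ∎

### Compulsory Publication

A site might try to prevent free riding by making every pull public. With a fixed horizon, this can remove the entire benefit of having many players.

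**Theorem 11.** *In the fixed-horizon game without withdrawal, for all $n$ and $T$, there is a two-armed instance whose unique subgame-perfect equilibrium gives each player regret $\Omega(\sqrt T)$. The implied constant is absolute.*

*Proof.* Let $L=\lceil5\sqrt T\rceil$, $\epsilon\in(\frac1{65L},\frac1{64L})$, and $p_0\in(\frac19,\frac18)$. Arm 1 pays $1/2$. Arm 2 is Bernoulli$(1/2+\epsilon)$ with probability $p_0$ and Bernoulli$(1/2-\epsilon)$ otherwise. Its state is $z$, the number of successes minus the number of failures. Let $p_z$ be the posterior probability of the higher mean.

We first rule out ties. Suppose that later movers follow a deterministic rule depending on $(t,z)$. Given $\mu_2=\theta$, the mover's advantage from choosing arm 2 is $(\theta-1/2)F(\theta)$, where $F=1+(N_2-N_1)/n$ and $N_a$ is the expected number of later pulls of arm 2 if she chooses $a$. The function $F$ is a polynomial. At $\theta=1$, the two trajectories of $z$ rise by $0$ or $1$ per step and merge if they meet, so $N_1\le N_2+1$ and $F(1)>0$.

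There are finitely many rules and positions. We can therefore choose $\epsilon$ so that every $F(1/2+\epsilon)$ is nonzero, and then choose $p_0$ so that no mover is indifferent. Backward induction now gives a unique subgame-perfect equilibrium.

Let $Q_t(z)$ be a player's equilibrium payoff with $t$ steps left, minus $t/(2n)$. Let $e_t=P_2Q_t-Q_t$ and $c_z=\epsilon(1-2p_z)$. State $z$ is *explored* at $t$ if $e_{t-1}(z)>c_z$. In that case $Q_t(z)=Q_{t-1}(z)+e_{t-1}(z)-c_z/n$, and otherwise $Q_t(z)=Q_{t-1}(z)$. Extend this recursion to all integers $z$. Always $Q_t\le\epsilon T$.

Bayes' rule gives
$$m_2(p_{z+1}-p_z)=(1-m_2)(p_z-p_{z-1})=2\epsilon p_z(1-p_z).\tag{14}$$
Thus $p_{z+1}-p_z\le2\epsilon$, and $p_z\le1/4$ for $z\le3L+1$. In this range $c_z\ge\epsilon/2$, so each exploration raises $Q(z)$ by at least $\epsilon/4$. Moreover, $e_t(z)$ equals $P_2(Q_t-Q_{t-1})(z)$ plus either $c_z/n$ or $e_{t-1}(z)$, according to whether $z$ is explored at $t$. Hence $e_t(z)\ge0$ for $z\le3L$.

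Suppose that state $0$ is explored for some $t\le nT$. For each $z\in[0,2L]$, the first state in $(-\infty,z]$ to be explored as $t$ increases must be $z$ itself, since it needs a neighbor with $Q\neq0$. So all of these states are explored.

Group $0,\dots,2L-1$ into $L$ adjacent pairs, as in the analysis of sandpiles [7]. At the largest $t$ for which a member of a pair is explored, the other member acquires $e_t\ge\epsilon/16$, and this value does not decrease afterward.

Now regard $Q_{nT}(z)$ as a function of $p_z$. It vanishes for very negative $z$. By (14), its slope increases by at least $2e_{nT}(z)/\epsilon$ at each $z\le3L$. The slope is therefore at least $L/8$ between $2L$ and $3L$, where $p_{z+1}-p_z\ge\epsilon/3$. It follows that $Q_{nT}(3L)\ge\epsilon L^2/24>\epsilon T$, a contradiction.

So arm 2 is never pulled, and each player's regret is $p_0\epsilon T=\Omega(\sqrt T)$. ∎

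## 7 Conclusion

With independent arms and a geometric horizon, the threat of collective withdrawal makes selfish players share exploration at an additive cost of at most $k-1$, and no smaller bound holds. This is a statement about the best equilibrium. Immediate withdrawal by everyone is also an equilibrium.

Three questions remain open. The first is whether an additive bound depending only on $k$ holds for fixed horizons, where we have determined only the worst-case rate. The second is whether such a bound survives simultaneous moves, which let a deviator see the rest of her round before being punished. The third is what equilibria can achieve when rewards are hidden, as in [6], or when players have the different contexts of [10].

## References

[1] M. Asawa and D. Teneketzis. Multi-armed bandits with switching penalties. *IEEE Transactions on Automatic Control*, 41(3), 1996.

[2] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1), 2002.

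[3] I. Barnea, O. Schlisselberg, and Y. Mansour. Collaborating in multi-armed bandits with strategic agents. arXiv:2605.13145, 2026.

[4] P. Bolton and C. Harris. Strategic experimentation. *Econometrica*, 67(2), 1999.

[5] S. Bubeck and C.-Y. Liu. Prior-free and prior-dependent regret bounds for Thompson sampling. In *NIPS*, 2013.

[6] S. Brânzei and Y. Peres. Multiplayer bandit learning, from competition to cooperation. arXiv:1908.01135, 2019.

[7] D. Dhar. Self-organized critical state of sandpile automaton models. *Physical Review Letters*, 64(14), 1990.

[8] P. Heidhues, S. Rady, and P. Strack. Strategic experimentation with private payoffs. *Journal of Economic Theory*, 159, 2015.

[9] J. Hörner, N. Klein, and S. Rady. Overcoming free-riding in bandit games. *Review of Economic Studies*, 89(4), 2022. arXiv:1910.08953.

[10] C. Jung, S. Kannan, and N. Lutz. Quantifying the burden of exploration and the unfairness of free riding. In *SODA*, 2020. arXiv:1810.08743.

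[11] G. Keller, S. Rady, and M. Cripps. Strategic experimentation with exponential bandits. *Econometrica*, 73(1), 2005.

[12] R. Kleinberg, B. Waggoner, and E. G. Weyl. Descending price optimally coordinates search. In *EC*, 2016.

[13] I. Kremer, Y. Mansour, and M. Perry. Implementing the "wisdom of the crowd." *Journal of Political Economy*, 122(5), 2014.

[14] J. Renault, E. Solan, and N. Vieille. Strategic experimentation with private payoffs. arXiv:2512.06180, 2025.

[15] Z. Scully and L. Doval. Local hedging approximately solves Pandora's box problems with nonobligatory inspection. arXiv preprint, 2024.

[16] P. Whittle. Multi-armed bandits and the Gittins index. *Journal of the Royal Statistical Society, Series B*, 42(2), 1980.
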